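# A Law of Robustness for Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much robustness a model gains from parameters that it stores but rarely consults. Suppose a classifier has $p$ parameters, and that a typical input activates $t$ experts and $a$ parameters in all. If it fits $n$ points from a $d$-dimensional isoperimetric distribution with robustness radius $\rho$, then
$$\rho^2d\;\lesssim\;\frac an+t\ln\Big(1+\frac p{nt}\Big).$$
This holds for arbitrary architectures when parameters are counted in bits. Up to depth and logarithmic factors, it also holds for ReLU mixtures of experts with unrestricted real weights. It remains true if half of the inputs are passed to a fallback model of unlimited size. Explicit constructions attain the bound up to logarithmic factors, and up to a constant when the expert pool is large. This answers, for isoperimetric data, a question of Puigcerver et al. on robustness at fixed inference cost.

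## 1 Introduction

Conditional computation is the practice of storing many parameters and consulting few of them on any one input. Sparse mixtures of experts (Shazeer et al., 2017; Fedus et al., 2022) and large memory layers (Lample et al., 2019) are the main examples. They allow the size of a model to grow while its cost per prediction stays nearly fixed.

One theoretical reason to want size is the *law of robustness* (Bubeck et al., 2021; Bubeck and Sellke, 2021). Although about $n$ parameters suffice to fit $n$ noisy points in dimension $d$, about $nd$ are needed to fit them with a bounded Lipschitz constant. The law counts stored parameters, whether or not they are used. Puigcerver et al. (2022) therefore posed the following open question: can a model with more parameters, but no more computation per input, be more robust?

In this paper we answer the question quantitatively, under the isoperimetric assumption on which the law is based. Inactive parameters do help, but each activated expert contributes only a logarithm of the model size to $\rho^2d$. With polynomially many parameters, a constant radius requires either about $nd$ *active* parameters or about $d$ active *experts*. Each of these two alternatives is also sufficient, up to logarithms.

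The reason is as follows. If few experts are selected, then some small part of the model decides a fraction $e^{-R}$ of all inputs, for a moderate $R$. In high dimension, nearly every point lies within distance $O(\sqrt{R/d})$ of those inputs. An adversary can thus steer nearly every training point into this small part, which then has to memorize the sample on its own.

### 1.1 Previous Work

Bubeck and Sellke (2021) proved the law for Lipschitz parametrizations with polynomially bounded weights. It has been extended to pruned networks (Kumar et al., 2024), to log-concave inputs (Peter, 2026), and to two-layer piecewise linear networks with arbitrary weights (Shmalo, 2026). The width and total size needed to memorize worst-case data robustly are studied by Egosi et al. (2025) and Kim et al. (2025). None of these bounds takes account of sparsity that varies with the input.

Puigcerver et al. (2022) showed that experts can have smaller Lipschitz constants than a dense model under conditions on the data and the routing. They also reported empirical gains. We know of no corresponding impossibility result.

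The closest arguments come from lower bounds for data structures. These are the richness method (Miltersen et al., 1998), cell sampling (Panigrahy et al., 2010), and their combination with isoperimetry for near-neighbor search (Liu, 2004; Pătraşcu and Thorup, 2009; Yin, 2016). Our finite-precision theorem adapts these ideas.

### 1.2 Our Contributions

We first bound the robustness radius in terms of $a$, $t$ and $p$. The routing may be learned, discontinuous and spread over many layers, and the budget only has to be respected on half of the clean inputs. We treat both finite precision and unrestricted real weights. The latter case is harder, because one cannot enumerate the possible contents of an expert, and rounding the weights may change the routing.

We then show that the bound is attained up to logarithmic factors, and in part of the range up to constants. The same construction shows that the law fails if the router may use randomness hidden from the adversary.

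### 1.3 Organization

Section 2 defines the models and states the bounds. Section 3 gives the matching constructions. Section 4 proves the bounds, and Section 5 lists the questions that remain.

## 2 Routed Models

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

The inputs $x_1,\dots,x_n$ are drawn independently from a Borel probability measure $\mu$ on a separable metric space $\mathcal X$. We assume that every bounded $1$-Lipschitz function $u$ satisfies
$$\mu\{|u-\mathbb Eu|\ge s\}\le 2e^{-ds^2/2}\qquad\text{for all } s\ge0.\tag{1}$$
This is the assumption of Bubeck and Sellke (2021), with their constant absorbed into $d$. It holds for $N(0,I_d/d)$. It also holds for the uniform measure on the unit sphere of $\mathbb R^d$, with $cd$ in place of $d$.

A classifier $g:\mathcal X\to\{-1,1\}$ is **$(\rho,\varepsilon)$-robust** on the sample if, for each $y\in\{-1,1\}$, there are at least $\varepsilon n$ indices $i$ such that $g\equiv y$ on the open ball of radius $\rho$ around $x_i$. Whatever the labels, this is the case if the robust training error of $g$ is at least $\varepsilon$ below the error of the best constant classifier.

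A **routed model** has a parameter vector $\theta$ consisting of a shared block of $p_0$ entries and $L$ pools. Pool $l$ contains $E_l\ge 0$ experts of $w_l\ge1$ entries each, and has a budget $t_l\in\{0,\dots,E_l\}$. On input $x$ the model runs for $L$ rounds. Round $l$ has two steps.

1. It selects a set $J_l$ of $t_l$ experts from pool $l$, as a function of $x$ and the earlier messages $M_1,\dots,M_{l-1}$.
2. It computes a message $M_l$, as a function of $x$, the earlier messages, the shared block and the experts in $J_1,\dots,J_l$.

The output $f_\theta(x)\in\{-1,1,\bot\}$ is a function of $x$ and the messages. All these functions are measurable and are fixed before the sample is drawn. Everything that is learned, including the routers, belongs to $\theta$. We write
$$t=\sum_l t_l,\qquad a=p_0+\sum_l t_lw_l,\qquad p=p_0+\sum_lE_lw_l$$
for the numbers of active experts, active parameters and stored parameters, and we assume $a\ge1$. Experts shared between pools can be treated as separate copies, which only increases $p$.

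The output $\bot$ means that the input is passed to some other procedure. A classifier $g$ is **served** by the model if there is a $\theta$ with $\mu\{f_\theta\ne\bot\}\ge1/2$ such that $g=f_\theta$ wherever $f_\theta\neq\bot$. Elsewhere $g$ is arbitrary. An ordinary mixture of experts never outputs $\bot$, and then $g=f_\theta$.

Our bounds involve a number $\Lambda\ge1$, the cost of one parameter. Define
$$B(\Lambda)=\frac{8\Lambda a}{\varepsilon n}+48\,t\ln\Big(1+\frac{\Lambda p}{\varepsilon nt}\Big)+8\ln\frac{16e}{\varepsilon}+\frac{8\ln(2/\delta)}{\varepsilon n},\tag{2}$$
where the second term is zero if $t=0$. The first term is the contribution of the active parameters and the second is that of the routing. The last two terms do not depend on the model. We always assume $1/n\le\varepsilon\le1/2$ and $0<\delta<1$.

### 2.1 Bounding the Radius for Finite Precision

A routed model is a **$b$-bit model**, for $b\ge 1$, if each parameter ranges over a fixed set of at most $2^b$ values. Its computations are unrestricted, so softmax gates, attention and normalization are all allowed.

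**Theorem 1.** *Fix a $b$-bit model. With probability at least $1-\delta$, every classifier that is served by the model and is $(\rho,\varepsilon)$-robust satisfies $\rho^2d\le B(b)$.*

Remarks:

1. Since $t\ln(1+s/t)\le s$, the first two terms of (2) are $O(\Lambda p/(\varepsilon n))$, which is the usual law. The bound is much stronger when $p\gg a+nt$.

2. Suppose the three terms of (2) that do not involve $p$ sum to at most $\rho^2d/2$. Then
$$p\ge\frac{\varepsilon nt}{\Lambda}\big(e^{\rho^2d/(96t)}-1\big).$$
A shortage of active experts can only be offset by exponentially many stored parameters.

3. Because of the output $\bot$, the theorem covers cascades and defenses that spend more computation on suspicious inputs. Only the cost on typical clean inputs matters.

4. For a mixture of distributions satisfying (1), the theorem applies to each component on which both labels are fitted, with $n$ the number of points from that component. Routing between separated clusters can therefore still be useful, in agreement with Puigcerver et al. (2022).

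### 2.2 Bounding the Radius for Arbitrary Real Weights

For integers $S,D\ge1$, a routed model is **$(S,D)$-algebraic** if its parameters are arbitrary real numbers and each message has the form
$$M_l=\big(\mathbf 1[q_1(\theta)>0],\dots,\mathbf 1[q_S(\theta)>0]\big).$$
Here the $q_s$ are polynomials of degree at most $D$ in the shared block and the experts selected so far. Their coefficients are arbitrary measurable functions of $x$ and the earlier messages.

A ReLU mixture of experts with top-$k$ routing is of this kind. We use one round for each router, to compare its scores in pairs. We use one round for each ReLU layer, to record which units fire, and one for the sign of the output. Given the earlier messages, every score and preactivation is a polynomial in the active parameters. Thus $L$ is proportional to the depth, and $S$ is at most quadratic in the number of scores and active units in a layer. If the selected outputs are summed, then $D=O(L)$. If they are first multiplied by their rectified scores, then $\ln D=O(L)$.

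**Theorem 2.** *There is a universal constant $C_0$ with the following property. Fix an $(S,D)$-algebraic model and let*
$$\Lambda=C_0L\ln(2anDLS).$$
*With probability at least $1-\delta$, every classifier that is served by the model and is $(\rho,\varepsilon)$-robust satisfies $\rho^2d\le B(\Lambda)$.*

Remarks:

1. Nothing is assumed about the magnitude or precision of the weights, or about the gaps between router scores.

2. The number $p$ of stored parameters does not appear in $\Lambda$.

Both theorems can be restated in terms of Lipschitz constants.

**Corollary 3.** *Let $n\ge12$, and let $\Lambda$ be $b$ in the setting of Theorem 1, or as defined in Theorem 2. With probability at least $1-2e^{-n}$, the following holds for every labeling $y_i\in\{-1,1\}$ in which both classes have at least $n/3$ points. If the sign of $\varphi:\mathcal X\to\mathbb R$ is served by the model and $\frac1n\sum_i(\varphi(x_i)-y_i)^2\le\frac1{16}$, then*
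$$\operatorname{Lip}(\varphi)\ge c\sqrt{\frac{d}{1+\Lambda a/n+t\ln(1+\Lambda p/(nt))}}.$$

*Proof.* At most $n/4$ points have $|\varphi(x_i)-y_i|>1/2$. Hence each class has at least $n/12$ points with $y_i\varphi(x_i)\ge1/2$. The sign of $\varphi$ is therefore $(1/(2\operatorname{Lip}\varphi),1/12)$-robust. Apply the theorem with $\delta=2e^{-n}$. ∎

### 2.3 Comparison to Previous Bounds

Up to logarithms, Bubeck and Sellke (2021) give $\operatorname{Lip}(\varphi)\gtrsim\sqrt{nd/p}$. This permits a bounded Lipschitz constant once $p\ge nd$. Consider such a model with $a=O(n)$, with $p$ polynomial in $nd$, and with $t$ and $\Lambda$ polylogarithmic. Corollary 3 forces $\operatorname{Lip}(\varphi)\gtrsim\sqrt d$, up to logarithms. Our theorems also constrain the robustness radius itself. This matters because top-$k$ routing usually produces discontinuous functions, for which a lower bound on the Lipschitz constant says nothing.

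Yin (2016) shows that deterministic approximate near-neighbor search on the Hamming cube needs $\Omega(d/\log(p/(nd)))$ probes on average into a table of $p$ bits, provided the cells are not too large. Theorem 1 has the same shape at constant radius and rests on the same mechanism.

Such arguments count the possible contents of the probed cells, so they do not give Theorem 2. Nor does a direct use of bounds on the VC dimension (Goldberg and Jerrum, 1995; Bartlett et al., 2019). Those bounds control the values of a network on a finite sample, whereas we need a set of positive measure on which a whole group of networks agrees. This set may have exponentially small measure. We construct it one round at a time, partitioning the parameters with respect to the *conditional* distribution of the inputs that are still in play.

## 3 Hash-routed Experts

We now show that the bounds are attained for $\mu=N(0,I_d/d)$. The construction is a form of bit-sampling hashing (Indyk and Motwani, 1998).

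Let $tk\le d$ and fix $t$ disjoint blocks of $k$ coordinates. The *address* of $x$ in a block is the sign pattern of these coordinates. For every block and address there is one expert, consisting of a single parameter in $\{-1,1\}$. It stores the label of a training point whose address in that block is nearest in Hamming distance. The model selects the $t$ experts addressed by $x$ and outputs the sign of their sum. Thus $a=t$ and $p=t2^k$.

**Lemma 4.** *Let $0\le h<k$ be an integer, and put*
$$\beta=n2^{-k}\sum_{r\le2h}\binom kr+16^{-\lceil(h+1)/2\rceil},\qquad \rho^2d=\frac{t(h+1)^3}{240000\,k^2}.$$
*Consider the event that, for every labeling, every $i$ and every $x$ with $\|x-x_i\|<\rho$, more than $2t/3$ of the experts selected by $x$ store $y_i$. This event has probability at least $1-4n\beta$. If $\beta\le1/8$, it has probability at least $1-ne^{-t/32}$.*

*Proof.* Multiply all coordinates by $\sqrt d$, so that they are standard normal. Let $\tau=(h+1)/(100k)$ and $j=\lceil(h+1)/2\rceil$. Call a block *good for $i$* if two conditions hold:

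- every other training point has an address at Hamming distance more than $2h$ from that of $x_i$;
- fewer than $j$ coordinates of $x_i$ in the block have absolute value below $\tau$.

The first condition fails with probability at most the first term of $\beta$. The second fails with probability at most $\binom kj\tau^j\le(2e/100)^j\le16^{-j}$.

The blocks are independent. So the probability that more than $t/4$ of them are not good for $i$ is at most $4\beta$ by Markov's inequality. When $\beta\le1/8$, it is at most $e^{-t/32}$ by Hoeffding's inequality. Take a union bound over $i$.

For a good block to return the wrong label, at least $h+1$ signs must change. At least $(h+1)/2$ of these belong to coordinates of absolute value at least $\tau$. The rescaled perturbation therefore has squared norm at least $(h+1)^3/(20000k^2)$ in that block. This can happen in fewer than $t/12$ blocks, so fewer than $t/4+t/12=t/3$ votes are wrong. ∎

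**Theorem 5.** *Let $\mu=N(0,I_d/d)$ and $n\ge2$, and let $1\le t\le a\le p$ be integers. Put*
$$\lambda=\ln\frac{2n}\delta,\qquad U=\frac an+t\ln\Big(1+\frac p{nt}\Big),$$
*and assume $C\lambda^2\le U\le d/2$. There is a one-bit model within the budgets $t,a,p$, which never outputs $\bot$ and has the following property. With probability at least $1-\delta$, every labeling admits a $\theta$ such that $f_\theta\equiv y_i$ on the open ball of radius $\rho$ around each $x_i$, where*
$$\rho^2d\ge cU/\lambda^3.$$
*If $a/n\ge U/2$ or $\ln(p/t)\ge24\lambda$, then $\rho^2d\ge cU$.*

*Proof.* First consider Lemma 4 with $k\ge24\lambda$ and $h=\lfloor k/8\rfloor$. Hoeffding's inequality gives $\beta\le2ne^{-k/8}$, so $4n\beta\le\delta$. The radius satisfies $\rho^2d\ge ctk$. We distinguish three cases.

(i) Suppose $a/n\ge U/2$. Use a single block with $k=\lfloor a/n\rfloor-1$, so that $24\lambda\le U/4\le k\le d$. In place of the table, store the $n$ addresses and labels in the shared block, and search them for the nearest address. This computes the same function with $n(k+1)\le a$ parameters, and $\rho^2d\ge cU$.

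In the remaining cases, $t\ln(1+p/(nt))\ge U/2$.

(ii) Suppose $\ln(p/t)\ge24\lambda$. Use $t$ blocks with $k=\lfloor\log_2(p/t)\rfloor\ge24\lambda$. Then $t2^k\le p$ and
$$\ln\big(1+p/(nt)\big)\le k\le2\ln\big(1+p/(nt)\big).$$
Hence $U/2\le tk\le2U\le d$, and $\rho^2d\ge cU$.

(iii) Suppose $\ln(p/t)<24\lambda$. Then $t\ge U/(50\lambda)$ and $p\ge nU/2$. Use $t'=\lfloor U/(64\lambda)\rfloor$ blocks, with $k=\lceil\log_2(16n)\rceil\le5\lambda$ and $h=0$. We have $t'\le t$, $t'2^k\le p$ and $t'k\le d$. Moreover $\beta\le1/8$, and $t'\ge32\lambda$ if $C$ is large. Lemma 4 gives $\rho^2d\ge ct'/k^2\ge cU/\lambda^3$ with probability at least $1-\delta$. ∎

If their parameters are allowed to be real, these models are algebraic with $L\le2$, $D=1$ and $S\le n^2$. Hence Theorem 2 is also sharp at bounded depth, up to logarithms.

Determinism is essential to the law. Take $t'=\lfloor p/(32n)\rfloor$ blocks as in case (iii), assuming $32\lambda\le t'\le d/k$, and consult just one block chosen at random. By Lemma 4, the answer is correct with probability above $2/3$ at every point of every ball, with $\rho^2d\ge cp/(n\lambda^2)$. Against an adversary who does not see the random choice, one active parameter thus makes use of the whole model.

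## 4 Proofs of the Main Theorems

We first prove a partition property of polynomial inequalities, which is needed only for Theorem 2. We then construct a small family of sets such that every parameter vector gives a constant label on one of them. Isoperimetry completes the proof.

### 4.1 Tools

For $P,D\ge1$, let $\mathcal P(P,D)$ be the space of real polynomials of degree at most $D$ in $P$ variables. Its dimension is at most $(D+1)^P$.

**Proposition 6.** *Let $\Theta\subset\mathbb R^P$ be finite, let $q$ be a random element of $\mathcal P(P,D)$, and let $0<\eta\le1/2$. Then $\Theta$ can be partitioned into at most $(2PD/\eta)^{CP}$ cells so that, for each cell, the function $\mathbf 1[q>0]$ is constant on the cell with probability at least $1-\eta$.*

For degree one, this corresponds to the halfspace containers of Braverman et al. (2021). In fixed dimension, it belongs to the theory of semialgebraic regularity (Alon et al., 2005; Fox et al., 2016). We need the stated dependence on $P$, so we give a complete proof.

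The first lemma is a packing bound that does not depend on the number of polynomials; compare the Euclidean bounds of Zhang and Kileel (2023). Its splitting step follows an idea of Mendelson and Vershynin (2003).

**Lemma 7.** *Let $Z\subset\mathbb R^P$ and $\mathcal Q\subset\mathcal P(P,D)$ be finite, with $|q|\le1$ on $Z$ for every $q\in\mathcal Q$. Suppose that any distinct $z,z'\in Z$ satisfy $|q(z)-q(z')|\ge1/8$ for some $q\in\mathcal Q$. Then $\ln|Z|\le CP\ln(2PD)$.*

*Proof.* We may assume $\mathcal Q=-\mathcal Q$ and $N=|Z|\ge2$. Put $h=\lceil\log_2N\rceil$ and $\gamma=1/(32h)$. A *cut* of $Y\subseteq Z$ is a pair of nonempty sets
$$Y_-=\{z\in Y:q(z)\le s\},\qquad Y_+=\{z\in Y:q(z)\ge s+\gamma\},$$
with $q\in\mathcal Q$ and $s\in\mathbb R$. The cut is *clean* if $Y_-\cup Y_+=Y$.

*Step 1: every $Y$ with $|Y|\ge2$ has a cut that omits at most $\min\{|Y_-|,|Y_+|\}$ points.* Choose $q$ whose values on $Y$ span an interval of length at least $1/8$. Replacing $q$ by $-q$ if necessary, at most half of $Y$ satisfies $q<s_0+1/16$, where $s_0=\min_Yq$.

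Let $n_i$ be the number of points of $Y$ with $q\le s_0+i\gamma$. Then $n_0\ge1$ and $n_h\le|Y|/2<2^h$, so $n_{i+1}\le2n_i$ for some $i<h$. The cut at $s=s_0+i\gamma$ omits at most $n_i$ points, and $n_i=|Y_-|\le|Y|/2\le|Y_+|$.

*Step 2: a large subset with clean cuts.* Call a set *splittable* if each of its subsets with at least two points has a clean cut. We claim that every nonempty $Y\subseteq Z$ contains a splittable set of size at least $\sqrt{|Y|}$. Take the cut from Step 1 and, by induction, such sets inside $Y_-$ and $Y_+$. Their union is splittable, and
$$\big(\sqrt{|Y_-|}+\sqrt{|Y_+|}\big)^2\ge|Y_-|+|Y_+|+\min\{|Y_-|,|Y_+|\}\ge|Y|.$$
Fix a splittable set $Y\subseteq Z$ of size $m\ge\sqrt N$.

*Step 3: isolating polynomials.* Put $\beta=1/(4N^2)$ and $\nu=\lceil8\gamma^{-2}\ln(1/\beta)\rceil\le Ch^3$. For a cut at level $s$, let
$$\phi(v)=\Pr\Big\{\operatorname{Bin}\Big(\nu,\frac{1+v}2\Big)\ge\nu\,\frac{1+s+\gamma/2}2\Big\},\qquad v\in[-1,1].$$
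This is a polynomial of degree at most $\nu$ with values in $[0,1]$. By Hoeffding's inequality, $\phi\le\beta$ for $v\le s$ and $\phi\ge1-\beta$ for $v\ge s+\gamma$.

Start from any nonempty $Y'\subseteq Y$ and repeatedly pass to the smaller side of a clean cut. After at most $h$ steps a single point $z$ remains. For each step take the factor $\phi(q)$ or $1-\phi(q)$, whichever is large on the side that was kept. The product of these factors has degree at most $h\nu D$ and takes values in $[0,1]$ on $Z$. It is at least $1-h\beta\ge1/2$ at $z$, and at most $\beta$ on $Y'\setminus\{z\}$.

Remove $z$ and repeat. This enumerates $Y$ as $z_1,\dots,z_m$ and gives polynomials $\psi_1,\dots,\psi_m$. The matrix $A=(\psi_i(z_j))$ has entries in $[0,1]$, diagonal entries at least $1/2$, and entries at most $\beta$ above the diagonal. Its rank is at most $r=(h\nu D+1)^P$.

*Step 4: comparing determinants.* Let $T$ be the lower triangular part of $A$, including the diagonal. Then $\det T\ge2^{-m}$. In operator norm, $\|T\|\le m$ and $\|T-A\|\le m\beta\le1/(4m)$. So all but $r$ singular values of $T$ are at most $1/(4m)$. If $m>2r$, this gives
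$$\det T\le m^r(4m)^{r-m}<2^{-m},$$
a contradiction. Hence $\sqrt N\le2(Ch^4D)^P$. It follows that $h\le3+2P\log_2(Ch^4D)$, and therefore $h\le CP\ln(2PD)$. ∎

The next lemma is a version of the reweighting theorem of Cohen et al. (2015).

**Lemma 8.** *Let $v_1,\dots,v_N\in\mathbb R^r$, and let $\sigma_1,\dots,\sigma_N>0$ sum to one. There are $\alpha_j\ge0$, not all zero, such that*
$$\max_j\alpha_j\langle v_j,u\rangle^2\le2r\sum_j\sigma_j\alpha_j\langle v_j,u\rangle^2\qquad\text{for all }u\in\mathbb R^r.$$

*Proof.* For $\zeta>0$, maximize
$$2r\sum_j\sigma_js_j-\ln\det W,\qquad\text{where } W=\zeta I+\sum_je^{s_j}v_jv_j^\top,$$
over $s\in(-\infty,0]^N$. A maximizer exists because $\det W\ge\zeta^r$.

At the maximizer let $\tau_j=e^{s_j}v_j^\top W^{-1}v_j$. The first-order conditions give $\tau_j\le2r\sigma_j$, with equality when $s_j<0$. Since $\sum_j\tau_j\le r$, some $s_j$ is zero. By Cauchy–Schwarz,
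$$e^{s_j}\langle v_j,u\rangle^2\le\tau_j\,u^\top Wu\le2r\sigma_j\,u^\top Wu.$$
Let $\zeta\to0$ along a sequence on which each $e^{s_j}$ converges to some $\omega_j$. Then $\max_j\omega_j=1$, and $\alpha_j=\omega_j/\sigma_j$ has the required property. ∎

We apply this to high powers of polynomials, in the manner of Barvinok (2002).

**Lemma 9.** *Let $\Theta\subset\mathbb R^P$ be finite. Let $q$ be a random element of $\mathcal P(P,D)$ that takes finitely many values and has no zeros on $\Theta$. Put $H=CP\ln(2PD)$. Then $\Theta$ has a partition into at most $e^H$ cells, on each of which $q$ has constant sign with probability at least $e^{-H}$.*

*Proof.* Let $q$ take the values $q_j$ with probabilities $\sigma_j>0$. Choose a positive integer $k\le CP\ln(2PD)$ such that $r=(kD+1)^P$ satisfies $2r\le4^k$. Apply Lemma 8 to the coefficient vectors of the $q_j^k$, and put $\tilde q_j=\alpha_j^{1/(2k)}q_j$. For $\theta\in\Theta$ define
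$$s_\theta=\Big(\sum_j\sigma_j\tilde q_j(\theta)^{2k}\Big)^{-1/(2k)},\qquad F_j(\theta)=s_\theta\tilde q_j(\theta).$$
The sum is positive because no $q_j$ vanishes at $\theta$.

We have $\sum_j\sigma_jF_j(\theta)^{2k}=1$. Taking $u$ in Lemma 8 to be the vector of monomials at $\theta$ gives $F_j(\theta)^{2k}\le4^k$. Consequently
$$|F_j(\theta)|\le2,\qquad\sum_{j:\,|F_j(\theta)|\ge1/2}\sigma_j\ge\frac{1-4^{-k}}{4^k}\ge\frac{4^{-k}}2.\tag{3}$$

Choose a maximal subset $\Theta_0\subseteq\Theta$ whose distinct points satisfy $\max_j|F_j(\theta)-F_j(\theta')|\ge1/4$. Lemma 7 applies to the points $(s_\theta,\theta)$ with $\theta\in\Theta_0$, and to the polynomials $(s,\theta)\mapsto s\tilde q_j(\theta)/2$ in $\mathcal P(P+1,D+1)$. It gives $\ln|\Theta_0|\le CP\ln(2PD)$.

Assign each $\theta$ to some $\theta_0\in\Theta_0$ with $\max_j|F_j(\theta)-F_j(\theta_0)|<1/4$. If $|F_j(\theta_0)|\ge1/2$, then $q_j$ has constant sign on the cell of $\theta_0$. The claim follows from (3). ∎

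It remains to raise the probability from $e^{-H}$ to $1-\eta$. We use products of polynomials, whose sign patterns add over $\mathbb F_2$, as in Grigoriev (2000).

*Proof of Proposition 6.* Only the pattern of $\mathbf 1[q>0]$ on $\Theta$ matters. Choose one polynomial for each pattern and subtract a sufficiently small positive constant. We may thus assume that $q$ takes finitely many values and has no zeros on $\Theta$.

Let $q_1,\dots,q_m$ be independent copies of $q$, and let $e_1,\dots,e_m$ be independent fair bits. Apply Lemma 9 to $Q=\prod_iq_i^{e_i}$, with $H=CP\ln(2PmD)\ge1$. We take $m$ to be a sufficiently large fixed power of $2PD/\eta$, rounded up. Then $m\ge4H/\eta$ and $H\le CP\ln(2PD/\eta)$.

Fix a cell $\Gamma$ of the resulting partition. Let $V$ be the quotient of $\mathbb F_2^\Gamma$ by the constant functions, and let $v(q)\in V$ be the class of $\mathbf 1[q<0]$. Write $r_i$ for the rank of $v(q_1),\dots,v(q_i)$. The product $Q$ has constant sign on $\Gamma$ exactly when $\sum_ie_iv(q_i)=0$. Given the $q_i$, this has probability $2^{-r_m}$. Therefore
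$$\mathbb E\,2^{-r_m}\ge e^{-H}.\tag{4}$$

We claim that some subspace of $V$ of dimension at most $4H$ contains $v(q)$ with probability at least $1-\eta$. Otherwise, as long as $r_i\le4H$, the next vector raises the rank with probability above $\eta$. The variables $\xi_i=2^{-r_i}\mathbf 1[r_i\le4H]$ then satisfy $\mathbb E\xi_{i+1}\le(1-\eta/2)\mathbb E\xi_i$. This gives
$$\mathbb E\,2^{-r_m}\le e^{-\eta m/2}+2^{-4H}\le2e^{-2H}<e^{-H},$$
contrary to (4).

Choose functions in $\mathbb F_2^\Gamma$ that represent a basis of this subspace, and split $\Gamma$ according to their values. There are at most $2^{4H}$ parts. Whenever $v(q)$ lies in the subspace, $q$ has constant sign on each part. In total there are at most $e^H2^{4H}\le e^{4H}$ cells. ∎

### 4.2 Sets on Which the Label Is Fixed

From now on, $\Lambda=b$ for a $b$-bit model, and $\Lambda$ is as in Theorem 2 for an algebraic model. We will retain only $m_l$ experts from pool $l$, where
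$$\kappa_l=\Big\lceil\frac{\varepsilon n}{\Lambda w_l}\Big\rceil,\qquad m_l=\min\{E_l,\kappa_lt_l\}.$$
A uniformly random set of $m_l$ experts contains a given set of $t_l$ experts with probability
$$\pi_l=\binom{m_l}{t_l}\Big/\binom{E_l}{t_l}.$$
The number of retained parameters is
$$P=p_0+\sum_lm_lw_l\le a+nt\le2an.$$
Define
$$R=\ln8+\sum_l\ln\frac1{\pi_l},\qquad H=\ln2+\Lambda P+\sum_l\ln\binom{E_l}{m_l}.$$
Let $\Theta^*$ be the set of parameter vectors with $\mu\{f_\theta\ne\bot\}\ge1/2$.

**Lemma 10.** *For every finite $\Theta\subseteq\Theta^*$ there is a family $\mathcal A$ of at most $e^H$ measurable sets, each of measure at least $e^{-R}$, with the following property. For every $\theta\in\Theta$ there are $A\in\mathcal A$ and $y\in\{-1,1\}$ such that $f_\theta\equiv y$ on $A$.*

*Proof.* Fix $K=(K_1,\dots,K_L)$, where $K_l$ is a set of $m_l$ experts from pool $l$. We construct successively finer partitions of $\Theta$. To each cell at level $l$ we attach a set $G_l\subseteq\mathcal X$ with two properties. For every $x\in G_l$:

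- the selections and messages of the first $l$ rounds are the same for all $\theta$ in the cell;
- $J_j\subseteq K_j$ for all $j\le l$.

The construction up to level $l$ will depend only on $K_1,\dots,K_l$. At level zero there is one cell, with $G_0=\mathcal X$.

Consider a cell $\Gamma$ at level $l-1$. On $G_{l-1}$, the selection $J_l$ depends only on $x$. Put
$$G_l'=\{x\in G_{l-1}:J_l(x)\subseteq K_l\}.$$
For $x\in G_l'$ and $\theta\in\Gamma$, the message $M_l$ depends on $\theta$ only through the shared block and the experts in $K_1,\dots,K_l$. These are at most $P$ coordinates. We will split $\Gamma$, and let $G_l$ be the set of $x\in G_l'$ for which $M_l$ is constant on the subcell. The split is chosen so that every subcell satisfies
$$\mu(G_l'\setminus G_l)\le\frac{\mu(G_l')}{4L}.\tag{5}$$

For a $b$-bit model, split according to the values of these coordinates. Then $G_l=G_l'$. After all rounds there are at most $2^{bP}\le e^{\Lambda P}$ cells.

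For an algebraic model, no split is needed if $\mu(G_l')=0$. Otherwise draw $x$ from $\mu$ conditioned on $G_l'$, and choose uniformly one of the $S$ polynomials tested in round $l$. Apply Proposition 6 to this random polynomial and to the projection of $\Gamma$ onto the coordinates above, with $\eta=1/(4LS)$. A union bound over the $S$ tests gives (5). After all rounds there are at most $(8PDLS)^{CPL}$ cells. Since $P\le2an$, this is at most $e^{\Lambda P}$ when $C_0$ is large enough.

For a cell at level $L$, the output on $G_L$ depends only on $x$. For every $K$, every such cell and every $y\in\{-1,1\}$, consider the subset of $G_L$ on which the output is $y$. Let $\mathcal A$ consist of those subsets that have measure at least $e^{-R}$. Then $|\mathcal A|\le e^H$.

Now fix $\theta\in\Theta$ and put $N=\{f_\theta\ne\bot\}$. Choose $K_1,\dots,K_L$ independently and uniformly, and follow the cells that contain $\theta$. For every fixed measurable set $F$,
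$$\mathbb E\big[\mu(G_l'\cap F)\mid K_1,\dots,K_{l-1}\big]=\pi_l\,\mu(G_{l-1}\cap F).$$
Write $\Pi_l=\pi_1\cdots\pi_l$, with $\Pi_0=1$. Taking $F=\mathcal X$ shows by induction that $\mathbb E\mu(G_l')\le\Pi_l$. Taking $F=N$ and using (5) gives
$$\frac{\mathbb E\mu(G_l\cap N)}{\Pi_l}\ge\frac{\mathbb E\mu(G_{l-1}\cap N)}{\Pi_{l-1}}-\frac1{4L}.$$
Since $\mu(N)\ge1/2$, we obtain $\mathbb E\mu(G_L\cap N)\ge\Pi_L/4$. So for some $K$ and some label $y$, the set $G_L\cap\{f_\theta=y\}$ has measure at least $\Pi_L/8=e^{-R}$. This set belongs to $\mathcal A$. ∎

### 4.3 Proof of the Bounds on the Radius

*Proof of Theorems 1 and 2.* Define $\rho_0>0$ by
$$\frac{\rho_0^2d}8=R+\ln\frac{2e}\varepsilon+\frac{H+\ln(1/\delta)}{\varepsilon n}.\tag{6}$$
We show that, with probability at least $1-\delta$, no served classifier is $(\rho,\varepsilon)$-robust with $\rho>\rho_0$. We then show that $\rho_0^2d\le B(\Lambda)$.

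*A single set.* Let $\mu(A)\ge e^{-R}$ and $u=\min\{\operatorname{dist}(\cdot,A),\rho_0\}$. Since $u$ vanishes on $A$, inequality (1) gives $e^{-R}\le2e^{-d(\mathbb Eu)^2/2}$. By (6), this implies $\mathbb Eu\le\rho_0/2$. A second application of (1) yields
$$\mu\{\operatorname{dist}(\cdot,A)\ge\rho_0\}\le\beta:=2e^{-\rho_0^2d/8}.$$
Let $k=\lceil\varepsilon n\rceil$. By (6), the probability that at least $k$ sample points are at distance at least $\rho_0$ from $A$ is at most
$$\binom nk\beta^k\le\Big(\frac{e\beta}\varepsilon\Big)^k\le\delta e^{-H}.\tag{7}$$

*All parameter vectors.* For $\theta\in\Theta^*$ and $y\in\{-1,1\}$, put
$$u_\theta^y(x)=\min\{\operatorname{dist}(x,\{f_\theta=y\}),\,2\rho_0\},$$
where the distance to the empty set is infinite. Call $\theta$ *separating* if, for each $y$, at least $\varepsilon n$ indices satisfy $u_\theta^y(x_i)>\rho_0$.

Suppose a classifier served by $\theta$ is $(\rho,\varepsilon)$-robust with $\rho>\rho_0$. A ball on which it equals $-y$ does not meet $\{f_\theta=y\}$. Hence $\theta$ is separating.

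Let $\Theta\subseteq\Theta^*$ be finite, and take $\mathcal A$ from Lemma 10. This family does not depend on the sample. If some $\theta\in\Theta$ is separating, then the event bounded in (7) occurs for some $A\in\mathcal A$. This has probability at most $\delta$.

The $1$-Lipschitz functions from $\mathcal X$ to $[0,2\rho_0]$ form a separable metrizable space under pointwise convergence. Choose a countable subset of $\Theta^*$ whose pairs $(u_\theta^{1},u_\theta^{-1})$ are dense among all such pairs. Being separating is witnessed by finitely many strict inequalities. So if any $\theta\in\Theta^*$ is separating, then so is a member of this countable set. Exhausting that set by finite subsets shows that the probability of a separating $\theta$ is at most $\delta$.

*The value of $\rho_0$.* Equation (6) reads
$$\frac{\rho_0^2d}8=\ln\frac{16e}\varepsilon+\frac{\ln(2/\delta)+\Lambda p_0}{\varepsilon n}+\sum_l\Delta_l,\qquad \Delta_l=\ln\frac1{\pi_l}+\frac{\Lambda m_lw_l+\ln\binom{E_l}{m_l}}{\varepsilon n}.$$
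If $t_l=0$, then $\Delta_l=0$. Otherwise put $X_l=\Lambda E_lw_l/(\varepsilon nt_l)$. The two bounds $m_l\le E_l$ and $m_l\le\kappa_lt_l$ give
$$\frac{\Lambda m_lw_l}{\varepsilon n}\le\frac{\Lambda t_lw_l}{\varepsilon n}+t_l\min\{1,X_l\}.$$

If $m_l=E_l$, the other two terms of $\Delta_l$ vanish. If $m_l<E_l$, then $1<E_l/m_l\le X_l$ and $m_l=\kappa_lt_l\le2\varepsilon nt_l$. The usual estimates for binomial coefficients then give
$$\ln\frac1{\pi_l}\le t_l\ln(eX_l),\qquad\frac1{\varepsilon n}\ln\binom{E_l}{m_l}\le2t_l\ln(eX_l).$$
We have $\min\{1,X\}\le6\ln(1+X)$ for $X\ge0$, and $4+3\ln X\le6\ln(1+X)$ for $X\ge1$. So in both cases
$$\Delta_l\le\frac{\Lambda t_lw_l}{\varepsilon n}+6t_l\ln(1+X_l).$$
Finally, Jensen's inequality gives
$$\sum_{l:\,t_l>0}t_l\ln(1+X_l)\le t\ln\Big(1+\frac{\Lambda p}{\varepsilon nt}\Big).$$
Hence $\rho_0^2d\le B(\Lambda)$. ∎

## 5 Conclusion

On isoperimetric data, the best robustness radius of a deterministic routed model is governed by $a/n+t\ln(1+p/(nt))$. Stored parameters count in full until there are about $n$ of them for each activated expert, and only logarithmically after that. For a given number of active parameters, this favors many small experts over a few large ones. The results concern robustness on the training sample and the existence of suitable weights. Three questions are not settled here.

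- *Logarithmic factors.* When the expert pool is small, Theorems 1 and 5 differ by a factor of up to $\lambda^3$. We have also not determined the optimal dependence on depth in Theorem 2.
- *Smooth gates with exact real weights.* Softmax gates are covered at every finite precision, but they are not algebraic, so Theorem 2 does not apply to them.
- *Randomized routing.* Section 3 shows that hidden randomness escapes the law for radii below an inverse power of $\ln n$. Its cost at constant radius remains to be determined.
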